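\documentclass[reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb,mathtools}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathcal E}
\newcommand{\K}{\mathcal K}
\newcommand{\Cl}{\mathfrak S}
\newcommand{\intv}{\mathcal I}
\newcommand{\Tp}{T_{\mathrm p}}
\newcommand{\ii}{\mathrm i}
\newcommand{\tddt}{\tfrac{\mathrm d}{\mathrm dt}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\err}{err}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title[Data-based image representations of finite or infinite order]{Data-based image representations for causal controllable LTI systems of finite or infinite order}
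\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that one recorded trajectory yields an image representation of any causal and controllable continuous-time linear time-invariant system with closed behavior and finitely many inputs and outputs, whether its order is finite or not. This requires a persistently exciting input and a bound $h$ on the length of a characteristic equation. For noisy data and spline inputs with separated knots, smooth responses are predicted on bounded horizons with an error proportional to the noise level. With $m$ inputs chosen in advance and an unknown past, the critical record length is $2h$ for exact data, but $2(m+1)h$ for a uniform polynomial error bound on horizons of at least $2h$. For systems of finite order with bounded coefficients, the method attains the best worst-case error, up to a constant factor, for every input.
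\end{abstract}

\maketitle

\section{Introduction}

The fundamental lemma of Willems et al.~\cite{Willems2005} allows a single sufficiently rich trajectory to take the place of a model of a controllable linear time-invariant (LTI) system. In continuous time, richness is commonly expressed through derivatives of the input~\cite{Rapisarda2023}, and the trajectories are described implicitly by a Gramian and a differential-algebraic equation~\cite{Schmitz2024}. Othmane, Schmitz, Worthmann and Fla{\ss}kamp~\cite[Theorem~6]{Othmane2026} made this description explicit. For a single-output system of order $n$ and an input that is persistently exciting of order $2n+1$, they compute an image representation from the data. They leave two problems open: multiple outputs, and inputs that guarantee a prescribed prediction accuracy under noise. Reis, Schmitz and Worthmann~\cite{Reis2026} solved the first and obtained minimal column degrees. Both representation theorems concern finite order and exact, differentiable data.

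Other recent results relax one restriction or the other, but do not produce an image representation. Derivative-free formulations for finite order are given in \cite{Wakaiki2026} and \cite{Engeln2026}. L\'opez-Montero~\cite{Lopez2026} treats semigroup systems and recovers the closure of a finite-horizon behavior from shifted data. Belkoura~\cite{Belkoura2005} studied identifiability of convolution equations from exact data on a bounded interval. When the model is known, controllability and image representations of delay and convolution systems are analyzed in \cite{Gluesing1997,Rocha1997,Vettori2000,Yamamoto2008}.

In this paper, we remove both restrictions and answer the second problem of \cite{Othmane2026} in the worst-case sense. We consider closed, causal and controllable behaviors with $m$ inputs and $p$ outputs. The prior knowledge is a length $h$, and any $h$ above $m$ times the controllability time will do. We prove the following.
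\begin{itemize}
\item For a persistently exciting input, every normalized solution of one linear equation in the data gives an image representation with $m$ latent variables (Theorem~\ref{thm:main}). The case $h=0$ gives a polynomial representation under the hypotheses of \cite{Othmane2026}.
\item For splines with separated knots, a regularized solution predicts smooth responses on bounded horizons with an error linear in the noise level. The order may be unknown or infinite (Theorem~\ref{thm:noise}).
\item For finite order and bounded coefficients, one number computed from the input determines the best worst-case prediction error up to constant factors. No controllability or observability margin enters (Theorem~\ref{thm:minimax}).
\item For $h>0$, an input fixed in advance and an unknown past, exact recovery is possible precisely when the record is longer than $2h$. For a uniform polynomial error bound on horizons of at least $2h$, the threshold is $2(m+1)h$ (Theorem~\ref{thm:length}).
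\end{itemize}
Several tools are classical. The estimator is an equation-error method with Tikhonov regularization, and the elimination of the output is close to \cite{Belkoura2005}. Fractions of compactly supported distributions are the basis of the pseudorational approach, see \cite{Yamamoto2008}. We also use Hitt's expansion in nearly invariant subspaces~\cite{Hitt1988}, a theorem of Ehrenpreis~\cite{Ehrenpreis1960}, and a dimension count in the manner of Landau~\cite{Landau1967}.

Section~\ref{sec:setting} introduces the systems and a fundamental lemma for them. The representation is constructed in Section~\ref{sec:imrep}, first from exact and then from noisy data. Section~\ref{sec:design} deals with the choice of the experiment, and Section~\ref{sec:conclusion} concludes. Three technical proofs are deferred to the appendices.

\textbf{Notation.} We write $\E=C^\infty(\R,\R)$, with locally uniform convergence of all derivatives, and $\E'$ for the compactly supported distributions. The Dirac measure at $t$ is $\delta_t$, and $\delta=\delta_0$. The Laplace transform of $f$ is $\hat f$. A polynomial $\chi$ is identified with $\chi(\tddt)\delta$, and $|\chi|$ is the Euclidean norm of its coefficients. Determinants, adjugates and inverses of distributions refer to convolution. The norm of $H^{-k}(\R)$ is given by $\|f\|_{-k}^2=\frac1{2\pi}\int_\R|\hat f(\ii\omega)|^2(1+\omega^2)^{-k}\,\mathrm d\omega$. For an open interval $J$, the space $H^{-k}(J)$ consists of the restrictions to $J$ and carries the quotient norm. Functions on an interval are extended by zero, and $\col$ stacks its arguments.

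\section{Setting and problem description}
\label{sec:setting}

We first specify the systems and then relate their equations to the data.

\subsection{Linear time-invariant systems}
A \emph{behavior} is a closed, translation-invariant linear subspace $\B\subset\E^{m+p}$, where $m,p\ge1$. Its elements are written $w=\col(u,y)$.

\begin{assumption}
\label{as:sys}
The behavior $\B$ has the following two properties.
\begin{enumerate}
\item[(i)] \emph{Causality.} There is a $p\times m$ matrix $g$ of distributions supported in $[0,\infty)$, the impulse response, such that a smooth $w$ vanishing near $-\infty$ belongs to $\B$ if and only if $y=g*u$.
\item[(ii)] \emph{Controllability.} For each $w\in\B$, some $v\in\B$ vanishes near $-\infty$ and equals $w$ near $+\infty$.
\end{enumerate}
\end{assumption}

Our aim is to compute from data a matrix $M$ over $\E'$ with
\begin{equation}
\label{eq:imrep}
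\B=\{M*\ell\mid \ell\in\E^m\}.
\end{equation}
This is an \emph{image representation} with latent variable $\ell$. Controllability is necessary for it. Indeed, let $M$ be supported in $[0,\theta]$, and let $\psi\in\E$ be $0$ on $(-\infty,0]$ and $1$ on $[\kappa,\infty)$, where $\kappa>0$. Then
\begin{equation}
\label{eq:cutoff}
M*(\psi\ell)=0\ \text{ on }(-\infty,0],\qquad M*(\psi\ell)=M*\ell\ \text{ on }[\theta+\kappa,\infty).
\end{equation}

A distribution $w$ is a \emph{weak trajectory} if $w*\varphi\in\B$ for all $\varphi\in C_c^\infty(\R)$. Since $\B$ is closed and translation-invariant, it consists exactly of the smooth weak trajectories. Weak trajectories are preserved by convolution with elements of $\E'$ and by distributional limits of sequences. A distribution vanishing near $-\infty$ is a weak trajectory if and only if $y=g*u$.

\begin{lemma}
\label{lem:cut}
Let Assumption~\ref{as:sys} hold. There is $\theta>0$ such that each $w\in\B$ admits $v\in\B$ with
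\begin{equation}
\label{eq:cut}
v=0\ \text{ on }(-\infty,0),\qquad v=w\ \text{ on }(\theta,\infty).
\end{equation}
For every such $\theta$, each weak trajectory $w$ admits a weak trajectory $v$ with \eqref{eq:cut}.
\end{lemma}

The proof is in Appendix~\ref{app:cut}. The infimum of these $\theta$ is the \emph{controllability time} $\tau(\B)$.

The basic example is the set of smooth input--output trajectories of
\begin{equation}
\label{eq:sys}
\dot x=Ax+Bu,\qquad y=Cx+Du,\qquad x(t)\in\R^n,
\end{equation}
with $(A,B)$ controllable, see \cite[Chapter~6]{Polderman1998}. Assumption~\ref{as:sys} also holds for every controllable delay system $\dot y=A*y+B*u$, where $A$ and $B$ are matrices of measures on $[0,r]$. The delays may be incommensurate or distributed.

A third example is the heat equation $\vartheta_t=\vartheta_{xx}$ on $(0,1)$ with $\vartheta_x(0,\cdot)=0$, $u=\vartheta_x(1,\cdot)$ and $y=\vartheta(0,\cdot)$. It is null controllable in any time by smooth controls~\cite{Martin2014}, so $\tau(\B)=0$. The dual observability estimate bounds $\|\vartheta(\cdot,t)\|_{L^2}$ by a multiple of $\max_{[t-1,t]}|w|$. Applied to all time derivatives, it gives closedness and causality.

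\subsection{Characteristic pairs}
The next notion replaces the characteristic polynomial and the order.

\begin{definition}
Let $\chi$ be a scalar distribution and $N$ a $p\times m$ matrix of distributions. For $h>0$, we call $(\chi,N)$ a \emph{monic pair of length $h$} if both are supported in $[0,h]$ and $\chi=\delta$ on a neighborhood of $0$. A monic pair \emph{of length $0$ and degree $n$} consists of a monic polynomial $\chi$ of degree $n$ and a polynomial matrix $N$ of degree at most $n$. A monic pair is \emph{characteristic} for $\B$ if $N=\chi*g$.
\end{definition}

In both cases $\chi$ has an inverse supported in $[0,\infty)$. For $h>0$ it is the locally finite series
\begin{equation}
\label{eq:neumann}
\chi^{-1}=\sum_{j\ge0}(\delta-\chi)^{*j}.
\end{equation}
System~\eqref{eq:sys} has the characteristic pair
\begin{equation}
\label{eq:polypair}
\chi_0(s)=\det(sI-A),\qquad N_0(s)=C\adj(sI-A)B+\chi_0(s)D.
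\end{equation}

\begin{proposition}
\label{prop:pair}
Let Assumption~\ref{as:sys} hold and $\tau>\tau(\B)$. There is an $m\times m$ matrix $M_u$, equal to $\delta I_m$ near $0$, such that $M_u$ and $M_y=g*M_u$ are supported in $[0,\tau]$. Consequently, $\B$ has a characteristic pair of every length $h>m\tau(\B)$.
\end{proposition}

\begin{proof}
Choose $\theta\in(\tau(\B),\tau)$. The columns of $W=\col(\delta I_m,g)$ are weak trajectories. By Lemma~\ref{lem:cut} and a translation, there is a matrix $V$ of weak trajectories that vanishes on $(-\infty,\tau-\theta)$ and equals $W$ on $(\tau,\infty)$. Put $\col(M_u,M_y)=W-V$. Then $(\det M_u,\,M_y*\adj M_u)$ is a characteristic pair of length $m\tau$.
\end{proof}

\begin{remark}
\label{rem:length}
Suppose that $\chi$ and $\chi*g$ are supported in $[0,h']$ and that $\chi$ has an inverse supported in $[0,\infty)$. Convolving both with a smooth truncation of $\chi^{-1}$ gives a characteristic pair of any length $h>h'$. Hence every $h>pr$ is admissible for the delay system above, and every $h>0$ is admissible for \eqref{eq:sys}, whatever its order.
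\end{remark}

\subsection{A data-driven equation}
Let $\intv=(0,T)$. A \emph{record} is a function $\bar w=\col(\bar u,\bar y)\in L^2(\intv,\R^{m+p})$ that is the restriction of a weak trajectory. Nothing is assumed about this trajectory before time $0$.

\begin{definition}
Let $0<\gamma<T$. The input $\bar u$ is \emph{persistently exciting of length $\gamma$} if no nonzero row $\rho$ of distributions supported in $[0,\gamma]$ satisfies $\rho*\bar u=0$ on $(\gamma,T)$. It is persistently exciting \emph{of order $k$} if no nonzero polynomial row $\rho$ of degree less than $k$ satisfies $\rho*\bar u=0$ on $\intv$.
\end{definition}

The second notion is that of \cite{Rapisarda2023,Othmane2026}, with distributional derivatives as in \cite{Lopez2026}.

\begin{lemma}[Fundamental lemma]
\label{lem:FL}
Let Assumption~\ref{as:sys} hold, and let $\B$ have a characteristic pair of length $h\ge0$ (and degree $n$ if $h=0$). Let $\bar w$ be a record whose input is persistently exciting of length $2h$ (of order $2n+1$ if $h=0$). Then a monic pair $(\chi,N)$ of the same length (and degree) is characteristic if and only if
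\begin{equation}
\label{eq:data}
\chi*\bar y=N*\bar u\quad\text{on }(h,T).
\end{equation}
\end{lemma}

\begin{proof}
Let $(\chi_0,N_0)$ be any characteristic pair of this length (and degree). The relation $\chi_0*y=N_0*u$ holds for elements of $\B$ vanishing near $-\infty$. By Lemma~\ref{lem:cut}, every $w\in\B$ agrees with such an element on any prescribed right half-line. So the relation holds on $\B$ and, by mollification, for all weak trajectories. On $(h,T)$ it involves only their restriction to $\intv$. This proves necessity.

For an arbitrary monic pair $(\chi,N)$, put
\begin{equation}
\label{eq:rho}
\rho=\chi*N_0-\chi_0*N=\chi_0*\chi*(g-\chi^{-1}*N).
\end{equation}
This matrix is supported in $[0,2h]$, and it has degree at most $2n$ if $h=0$. By the first part,
\begin{equation}
\label{eq:elim}
\rho*\bar u=\chi_0*(\chi*\bar y-N*\bar u)\quad\text{on }(2h,T).
\end{equation}
If \eqref{eq:data} holds, persistency of excitation forces $\rho=0$. Hence $N=\chi*g$.
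\end{proof}

Identities \eqref{eq:rho} and \eqref{eq:elim} hold for every input. They will also control the effect of noise.

\section{Image representation from exact and noisy data}
\label{sec:imrep}

Lemma~\ref{lem:FL} identifies the trajectories that start from rest. We now show that any solution of \eqref{eq:data} also generates all others.

\subsection{A criterion for surjectivity}
The following lemma is proved in Appendix~\ref{app:gen}.

\begin{lemma}
\label{lem:gen}
Under Assumption~\ref{as:sys}, there are compactly supported weak trajectories $f_1,\dots,f_J$ such that each $w\in\B$ equals $\sum_jf_j*\ell_j$ for some $\ell_j\in\E$.
\end{lemma}

We combine it with the theorem of Ehrenpreis~\cite{Ehrenpreis1960}, see also \cite[Sections~16.3 and~16.5]{Hormander1983}: \emph{if $d\in\E'$ and $d*e=\delta$ for some distribution $e$, then $d*\E=\E$.}

\begin{proposition}
\label{prop:onto}
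Let Assumption~\ref{as:sys} hold. Let $M=\col(M_u,M_y)$ be a matrix over $\E'$ with $m$ columns such that $M_y=g*M_u$ and $d=\det M_u$ has a convolution inverse. Then \eqref{eq:imrep} holds.
\end{proposition}

\begin{proof}
We have $M*\ell\in\B$ for compactly supported $\ell\in\E^m$ by causality, and for all $\ell$ by closedness. Conversely, write $w\in\B$ as in Lemma~\ref{lem:gen} and solve $\ell_j=d*\lambda_j$ with $\lambda_j\in\E$. Each $f_j$ has the form $\col(u_j,g*u_j)$, so $d*f_j=M*\adj M_u*u_j$. Therefore
\[
w=M*\sum_j\adj M_u*u_j*\lambda_j.\qedhere
\]
\end{proof}

\subsection{Image representation}
We can now state the result for exact data.

\begin{theorem}
\label{thm:main}
Under the assumptions of Lemma~\ref{lem:FL}, equation~\eqref{eq:data} has a solution among the monic pairs of length $h$ (and degree $n$ if $h=0$). Every such solution $(\chi,N)$ has the following properties.
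\begin{enumerate}
\item[(a)] The matrix
\begin{equation}
\label{eq:M}
M=\col(\chi I_m,N)
\end{equation}
is an image representation \eqref{eq:imrep} of $\B$.
\item[(b)] For each $\tau>\tau(\B)$, the linear equation $\chi*M_y=N*M_u$ has a solution supported in $[0,\tau]$ with $M_u=\delta I_m$ near $0$, and each such solution is an image representation. No image representation is supported in an interval shorter than $\tau(\B)$.
\item[(c)] Let $\B$ be given by \eqref{eq:sys} and $h=0$. Then $w\in L^2(\intv,\R^{m+p})$ satisfies \eqref{eq:sys} for some $x\in H^1(\intv,\R^n)$ if and only if $w=M(\tddt)\ell$ weakly for some $\ell\in L^2(\intv,\R^m)$, with $M$ from \eqref{eq:M}.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:FL}, the solutions are the characteristic pairs. Proposition~\ref{prop:onto} with $d=\chi^{*m}$ gives (a).

The equation in (b) is equivalent to $M_y=g*M_u$, so it is solvable by Proposition~\ref{prop:pair}. For each solution, $\det M_u$ equals $\delta$ near $0$ and is invertible by \eqref{eq:neumann}. Thus Proposition~\ref{prop:onto} applies. The last claim of (b) follows from \eqref{eq:cutoff} after translating $M$.

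For (c), put $\ell_0=\chi^{-1}*u$, which is locally square integrable. Then $M*\ell_0=\col(u,g*u)$ is the response from the zero state. If $w$ satisfies \eqref{eq:sys}, then $w-M*\ell_0$ is a free response on $\intv$. It extends to an element of $\B$ and, by (a), equals $M*\ell_1$ with smooth $\ell_1$. Take $\ell=\ell_0+\ell_1$. Conversely, let $w=M(\tddt)\ell$. Then $\chi(\tddt)(\ell-\ell_0)=0$ on $\intv$, so $\ell-\ell_0$ extends to some $\ell_1\in\E^m$. Hence $w=M*\ell_0+M*\ell_1$ on $\intv$, and both terms satisfy \eqref{eq:sys}.
\end{proof}

\begin{remark}
For $p=1$, part (c) gives the conclusion of \cite[Theorem~6]{Othmane2026} under the same order of excitation, without smoothness of the data. For $p>1$, the smaller order $L+n$ of \cite{Reis2026} also suffices if $L$ exceeds the observability index. In that case, solve \eqref{eq:data} with a monic $p\times p$ polynomial $P$ of degree $L-1$ in place of $\chi$, and with $\deg N\le L-1$. A solution exists because the rows of $CA^{L-1}$ are combinations of those of $C,\dots,CA^{L-2}$. The argument of Lemma~\ref{lem:FL} gives $N=P*g$, so $(\det P,\adj P*N)$ is characteristic.

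The latent variable of \eqref{eq:M} need not be a flat output. For finite order, a flat output as in \cite{Reis2026} is obtained from a minimal polynomial basis~\cite{Forney1975} of the solutions of $\chi M_y=NM_u$.
\end{remark}

\subsection{Noisy data}
\label{sec:noise}
Suppose that we only measure
\begin{equation}
\label{eq:noise}
\col(\tilde u,\tilde y)=\bar w+\eta,\qquad\|\eta\|_{L^2(\intv)}\le\varepsilon,
\end{equation}
where $\varepsilon>0$ is known. Let $h>0$. For $k=1,2,\dots$, minimize
\begin{equation}
\label{eq:LS}
J_k(\chi,N)=\|(\chi,N)\|_{-k}^2+\varepsilon^{-2}\|\chi*\tilde y-N*\tilde u\|_{H^{-k}(h,T)}^2
\end{equation}
over the monic pairs of length $h$ in $H^{-k}(\R)$ with $\chi=\delta$ on $(-\infty,1/k)$. This is a coercive least-squares problem on a closed affine subspace, so it has a unique solution. Stop at the first $k$ with $\min J_k\le k^2$, and form $M$ by \eqref{eq:M}.

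For an input $u$ that starts from rest, this representation uses the latent variable $\ell=\chi^{-1}*u$. It predicts the output $N*\ell=\tilde g*u$, where $\tilde g=\chi^{-1}*N$. We fix a horizon $\Tp>0$ and measure the error by
\[
\err_\nu(g,\tilde g)=\sup_u\ \max_{0\le t\le\Tp}\bigl|\bigl((g-\tilde g)*u\bigr)(t)\bigr|.
\]
Here $u$ ranges over the elements of $\E^m$ that vanish on $(-\infty,0]$ and satisfy $|u^{(j)}|\le1$ for $0\le j\le\nu$. By Lemma~\ref{lem:cut}, every piece of a trajectory on a bounded interval is a translate of a piece of a response from rest.

For an integer $K\ge1$, let $\Cl(h,K)$ be the set of behaviors that satisfy Assumption~\ref{as:sys} and have a characteristic pair of length $h$ with
\[
\chi_0=\delta\ \text{ on }(-\infty,1/K),\qquad\|(\chi_0,N_0)\|_{-K}\le K.
\]
Every characteristic pair of length $h$ meets these conditions for some $K$. The procedure above does not use $K$.

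We call $\bar u$ a \emph{separated spline} if, for some integer $r\ge0$,
\[
\bar u^{(r+1)}=\sum_{j=1}^J\xi_j\delta_{t_j}\quad\text{on }\intv,
\]
where the $\xi_j$ span $\R^m$ and all gaps in $0<t_1<\dots<t_J<T$ exceed $2h$. The simplest example has one step in each input channel; for $m=1$, compare \cite[Section~4]{Engeln2026}.

\begin{theorem}
\label{thm:noise}
Let $h>0$ and let $\bar u$ be a separated spline. For each $K$ there are $c>0$ and $\nu\in\N$, depending only on $\bar u,T,\Tp,h,K,m,p$, with the following property. For every $\B\in\Cl(h,K)$, every record of $\B$ with input $\bar u$, every $\varepsilon>0$ and every measurement \eqref{eq:noise}, the procedure stops and
\begin{equation}
\label{eq:lip}
\err_\nu(g,\tilde g)\le c\,\varepsilon.
\end{equation}
\end{theorem}

\begin{proof}
All constants below depend only on the listed quantities. We use twice that a distribution $f$ supported in a fixed bounded interval satisfies
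\begin{equation}
\label{eq:mult}
|\hat f(\ii\omega)|\le c_k\|f\|_{-k}(1+|\omega|)^k.
\end{equation}
To see this, test $f$ against $\mathrm e^{-\ii\omega t}$ times a fixed cutoff function.

Write $\eta=\col(\eta_u,\eta_y)$. Since $|\hat\eta(\ii\omega)|\le\sqrt T\varepsilon$, every pair satisfies
\begin{equation}
\label{eq:pert}
\|\chi*\eta_y-N*\eta_u\|_{-k}\le\sqrt T\,\varepsilon\,\|(\chi,N)\|_{-k}.
\end{equation}
The pair $(\chi_0,N_0)$ solves \eqref{eq:data}, so $J_k(\chi_0,N_0)\le(1+T)K^2$ for $k\ge K$. The procedure therefore stops at some $k\le k_1:=\lceil K\sqrt{1+T}\rceil$. The norms decrease with $k$. Using \eqref{eq:pert} again, we see that the computed pair has $\chi=\delta$ on $(-\infty,1/k_1)$ and
\[
\|(\chi,N)\|_{-k_1}\le k_1,\qquad
\|\chi*\bar y-N*\bar u\|_{H^{-k_1}(h,T)}\le(1+\sqrt T)k_1\varepsilon.
\]

Define $\rho$ by \eqref{eq:rho}. By \eqref{eq:mult}, convolution with $\chi_0$ is uniformly bounded from $H^{-k_1}(h,T)$ to $H^{-k_1-K}(2h,T)$. Differentiating \eqref{eq:elim} $r+1$ times thus gives
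\[
\Bigl\|\sum_{j=1}^J\rho(\cdot-t_j)\xi_j\Bigr\|_{H^{-k_2}(2h,T)}\le c\,\varepsilon,\qquad k_2=k_1+K+r+1.
\]
The summands are supported in the disjoint compact intervals $[t_j,t_j+2h]\subset(2h,T)$. Multiplication by fixed cutoff functions separates them. As the $\xi_j$ span $\R^m$, we obtain $\|\rho\|_{-k_2}\le c\,\varepsilon$.

By \eqref{eq:rho}, $g-\tilde g=\chi_0^{-1}*\chi^{-1}*\rho$. On $(-\infty,\Tp+1)$, only the terms with $j\le k_1(\Tp+1)$ contribute to the two series \eqref{eq:neumann}. So $g-\tilde g$ agrees there with a distribution $\Delta$ supported in a fixed bounded interval. Applying \eqref{eq:mult} to each factor yields $|\hat\Delta(\ii\omega)|\le c\,\varepsilon(1+|\omega|)^{\nu-2}$ for a fixed $\nu$. For $t\le\Tp$, the error is the value of $\Delta$ on $u(t-\cdot)$ times a fixed cutoff function. The Fourier transform of this test function is at most $c(1+|\omega|)^{-\nu}$, and \eqref{eq:lip} follows.
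\end{proof}

The bound does not depend on the past of the experiment or on the size of $\bar y$, and the horizon may exceed the length of the record.

\section{Design of the experiment}
\label{sec:design}

We now compare the method with all possible ones. An \emph{estimator} is any map that assigns an impulse response $\tilde g$ to a measurement \eqref{eq:noise}. It may depend on $\varepsilon$, on $\bar u$ and on the class of systems.

\subsection{The quality of an input for finite order}
Let $\Sigma(n,K)$ be the set of systems \eqref{eq:sys} with $n$ states and $(A,B)$ controllable whose pair \eqref{eq:polypair} satisfies $|(\chi_0,N_0)|\le K$. This set contains systems arbitrarily close to uncontrollable or unobservable ones. In place of \eqref{eq:LS}, we minimize
\begin{equation}
\label{eq:LS0}
|(\chi,N)|^2+\varepsilon^{-2}\bigl\|\chi(\tddt)\tilde y-N(\tddt)\tilde u\bigr\|^2_{H^{-n}(\intv)}
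\end{equation}
over the monic pairs of length $0$ and degree $n$. This problem is finite-dimensional and is defined for all $L^2$ data. Put
\[
\alpha(\bar u)=\min\bigl\{\|\rho(\tddt)\bar u\|_{H^{-2n}(\intv)}\bigm|\rho\in\R^{1\times m}[s],\ \deg\rho\le2n,\ |\rho|=1\bigr\}.
\]
Then $\alpha(\bar u)^2$ is the least eigenvalue of the Gramian of $\bar u,\dots,\bar u^{(2n)}$ in $H^{-2n}(\intv)$. It is positive exactly when $\bar u$ is persistently exciting of order $2n+1$. In discrete time, a quantitative notion of excitation appears in \cite{Coulson2023}, and the necessity of excitation in \cite{Shakouri2025}. We write $\|g\|_{\mathrm{op}}$ for the norm of $u\mapsto g*u$ on $L^2(0,\Tp)$, and set $\varepsilon/0=\infty$.

\begin{theorem}
\label{thm:minimax}
Let $n\ge1$ and $K\ge2$. There are $c_1,c_2>0$, depending only on $n,m,p,K,T,\Tp$, such that the following holds for every $\bar u\in L^2(\intv,\R^m)$ and every $\varepsilon>0$.
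\begin{enumerate}
\item[(a)] For all systems in $\Sigma(n,K)$, records with input $\bar u$ and measurements \eqref{eq:noise}, the minimizer of \eqref{eq:LS0} satisfies
\[
\|g-\tilde g\|_{\mathrm{op}}\le c_2\min\{1,\varepsilon/\alpha(\bar u)\}.
\]
\item[(b)] For every estimator, some such system, record and measurement give
\[
\|g-\tilde g\|_{\mathrm{op}}\ge c_1\min\{1,\varepsilon/\alpha(\bar u)\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The noise changes the residual in \eqref{eq:LS0} by at most $c\,\varepsilon|(\chi,N)|$. Comparison with $(\chi_0,N_0)$ shows that the minimizer has $|(\chi,N)|\le c$ and that its residual on the exact record is at most $c\,\varepsilon$. By \eqref{eq:elim}, $\|\rho(\tddt)\bar u\|_{H^{-2n}(\intv)}\le c\,\varepsilon$. Hence $\alpha(\bar u)|\rho|\le c\,\varepsilon$, while $|\rho|\le c$ by \eqref{eq:rho}. The transfer function of $g-\tilde g$ is $\rho/(\chi_0\chi)$. It is proper, and its denominator is monic with bounded coefficients. Its observer canonical form gives $\|g-\tilde g\|_{\mathrm{op}}\le c|\rho|$.

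(b) We take $p=1$; further outputs are set to zero. Let $\rho$ be a minimizer in the definition of $\alpha(\bar u)$, rescaled to the norm $\lambda=c_0\min\{1,\varepsilon/\alpha(\bar u)\}$. The constant $c_0\le1/2$ is fixed below. Write $\rho=\rho_0+s^n\rho_1$ with $\deg\rho_0<n$, and put
\[
\chi_1=s^n,\qquad N_1=\rho_0,\qquad\chi_2=s^n+1,\qquad N_2=\rho_0-\rho_1.
\]
Then $\rho=\chi_2N_1-\chi_1N_2$. Perturb $N_1$ and $N_2$ so that $N_i$ does not vanish at any root of $\chi_i$, and redefine $\rho$ by this formula. If the perturbation is small, then
\[
|\rho|\ge\lambda/2,\qquad\|\rho(\tddt)\bar u\|_{H^{-2n}(\intv)}\le2c_0\varepsilon.
\]
Moreover, the observer canonical forms of $\chi_i(\tddt)y=N_i(\tddt)u$ belong to $\Sigma(n,K)$, and their free responses fill $\ker\chi_i(\tddt)$.

There is a solution $e$ of $(\chi_1\chi_2)(\tddt)e=\rho(\tddt)\bar u$ on $\intv$ with $\|e\|_{L^2(\intv)}\le c\,c_0\varepsilon$. Indeed, extend the right-hand side to an element of $H^{-2n}(\R)$ of comparable norm, supported in $[-1,T+1]$, and divide its Laplace transform by $\chi_1\chi_2$ on the line $\operatorname{Re}s=2$. Choose $c_0$ such that $\|e\|_{L^2(\intv)}\le\varepsilon$.

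The function $(g_1-g_2)*\bar u-e$ lies in the kernel of $(\chi_1\chi_2)(\tddt)$. Since $\chi_1$ and $\chi_2$ are coprime, this kernel is $\ker\chi_1(\tddt)+\ker\chi_2(\tddt)$. Suitable initial states therefore give records with $\bar y_1-\bar y_2=e$. The measurement $\col(\bar u,\bar y_1)$ is compatible with both systems, so every estimator errs by at least $\frac12\|g_1-g_2\|_{\mathrm{op}}$ on one of them. Finally, $g_1-g_2$ has the transfer function $\rho/(\chi_1\chi_2)$. Equivalence of norms in finite dimension gives $\|g_1-g_2\|_{\mathrm{op}}\ge c'|\rho|\ge c'\lambda/2$.
\end{proof}

Thus a tolerance $\sigma<c_1$ is guaranteed if $\alpha(\bar u)\ge c_2\varepsilon/\sigma$, and no method can guarantee it if $\alpha(\bar u)<c_1\varepsilon/\sigma$. The number $\alpha(\bar u)$ is available before the experiment is run. This agrees with the observation in \cite{Othmane2026} that the choice of the input can matter more than the signal-to-noise ratio.

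\subsection{The length of the record}
We return to $h>0$. The lower bounds rest on two lemmas. The first turns a kernel that nearly annihilates the input into two systems with nearly equal records. As before, it suffices to take $p=1$. Let $e_1$ be the first unit vector of $\R^m$.

\begin{lemma}
\label{lem:two}
Let $p=1$, $K\ge\max\{5,1/h\}$ and $\bar u\in L^2(\intv,\R^m)$. Let $\rho$ be a row in $L^2(0,2h)$ of norm at most $1$, and put $\rho_\mu=\rho+\mu(\delta_h+\delta_{2h}-\delta)e_1^\top$. For all but countably many $\mu\in(0,1)$, there are $\B_1,\B_2\in\Cl(h,K)$ with records $\col(\bar u,\bar y_1)$ and $\col(\bar u,\bar y_2)$ such that
\[
(\delta+\delta_h)*(g_1-g_2)=\rho_\mu,\qquad
\|\bar y_1-\bar y_2\|_{L^2(\intv)}\le\frac Th\|\rho_\mu*\bar u\|_{L^2(2h,T)}.
\]
If $T\le2h$, then $\bar y_1=\bar y_2$.
\end{lemma}

\begin{proof}
Split each $f\in L^2(0,2h)$ as $f=f^0+\delta_h*f^1$ with $f^0,f^1\in L^2(0,h)$. Let $\B_i$ be the set of smooth solutions of $\chi_i*y=N_i*u$, where
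\[
\chi_1=\delta,\quad N_1=\rho^1+\mu\delta_he_1^\top,\qquad
\chi_2=\delta+\delta_h,\quad N_2=\rho^1-\rho^0+\mu\delta e_1^\top.
\]
Both behaviors are closed and causal, and $\chi_2*N_1-N_2=\rho_\mu$. Both pairs obey the bounds defining $\Cl(h,K)$, because $\|\delta\|_{-K}<1$.

By \eqref{eq:cutoff}, controllability follows if each $\B_i$ is the image of a matrix over $\E'$. This is clear for $\B_1$. For $\B_2$, write $N_2e_1=\mu\delta+f$ with $f\in L^2(0,h)$. The operator $Fx=(f*x)^0-(f*x)^1$ is compact on $L^2(0,h)$. For all but countably many $\mu$, we can therefore solve $(\mu+F)x=-f/\mu$. Since $f*x=Fx+\chi_2*(f*x)^1$, we get
\[
(\mu\delta+f)*(\mu^{-1}\delta+x)-\chi_2*(f*x)^1=\delta.
\]
Thus $R=[-N_2\ \ \chi_2]$ has a right inverse $S$ over $\E'$, and $\B_2$ is the image of $\delta I-S*R$.

Define $y_1$ on $(0,\infty)$ by
\[
y_1(t)=\begin{cases}((N_2-N_1)*\bar u)(t+h),&0<t<h,\\(N_1*\bar u)(t),&t>h.\end{cases}
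\]
A past input $v(\cdot+h)e_1$ with $v\in L^2(0,h)$ does not affect the output of $\B_1$ after time $h$. On $(0,h)$ it contributes
\[
\mu v(t)+\int_t^h\rho^1(t+h-t')e_1\,v(t')\,\mathrm dt'.
\]
This Volterra operator of the second kind maps $L^2(0,h)$ onto itself. Hence $\col(\bar u,y_1)$ restricts to a record of $\B_1$.

The residual $\chi_2*y_1-N_2*\bar u$ vanishes on $(h,2h)$ and equals $\rho_\mu*\bar u$ on $(2h,\infty)$. So
\[
y_2=y_1-\sum_{j\ge0}(-1)^j\delta_{jh}*\bigl(\mathbf 1_{(2h,\infty)}\,(\rho_\mu*\bar u)\bigr)
\]
solves $\chi_2*y_2=N_2*\bar u$ on $(h,\infty)$. The recursion $y_2(t-h)=(N_2*\bar u)(t)-y_2(t)$ extends it to a solution on $\R$, which gives a record of $\B_2$. At most $T/h$ terms of the sum are nonzero on $\intv$, and none is if $T\le2h$.
\end{proof}

The second lemma, proved in Appendix~\ref{app:count}, provides such kernels for every short input.

\begin{lemma}
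\label{lem:count}
Let $T<2(m+1)h$ and $\bar u\in L^2(\intv,\R^m)$. There are constants $c_j$ and, for all large $\Omega$, rows $\rho\in C_c^\infty((0,2h),\R^{1\times m})$ with $\|\rho\|_{L^2}=1$ such that
\[
\sup|\rho^{(j)}|\le c_j\Omega^{j+1},\qquad\|\rho*\bar u\|_{L^2(2h,T)}\le c_j\Omega^{-j}\qquad\text{for all }j\ge0.
\]
\end{lemma}

We say that an input \emph{admits the exponent $\beta>0$} if some estimator and some $c,\nu$ satisfy $\err_\nu(g,\tilde g)\le c\,\varepsilon^\beta$ for all $\varepsilon\in(0,1)$, all $\B\in\Cl(h,K)$, all records with this input and all measurements \eqref{eq:noise}.

\begin{theorem}
\label{thm:length}
Let $h>0$, $K\ge\max\{5,1/h\}$ and $\Tp\ge2h$, and consider inputs in $L^2(\intv,\R^m)$.
\begin{enumerate}
\item[(a)] There is an input for which every exact record determines the behavior within $\Cl(h,K)$ if and only if $T>2h$.
\item[(b)] If $T>2(m+1)h$, some input admits the exponent $1$. No input admits a larger exponent.
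\item[(c)] If $T<2(m+1)h$, no input admits any exponent.
\end{enumerate}
The inputs in (a) and (b) can be chosen so that every $\B\in\Cl(h,K)$ has a record with this input.
\end{theorem}

\begin{proof}
(a) If $T\le2h$, Lemma~\ref{lem:two} with $\rho=0$ gives two different behaviors with a common record. If $T>2h$, we use a harmonic input as in \cite{Lopez2026}. Let
\[
\bar u_j(t)=\sum_{i\ge1}2^{-i}\cos(\omega_{ij}t),\qquad j=1,\dots,m,
\]
with pairwise distinct $\omega_{ij}\in[1,2]$. This input is smooth, so records exist by causality. Regard it as a function on $\R$. If a row $\rho$ over $\E'$ annihilates it on an open interval, then it does so on $\R$ by analyticity. Uniqueness of the coefficients of almost periodic functions gives $\hat\rho_j(\ii\omega_{ij})=0$ for all $i,j$. These zeros accumulate, so $\rho=0$. Now Theorem~\ref{thm:main} applies.

(b) Take $\bar u_j(t)=\max\{0,t-jT/(m+1)\}^r$ with $r\ge1$. This is a separated spline, so Theorem~\ref{thm:noise} applies. By \eqref{eq:neumann} and \eqref{eq:mult}, the order of $g$ on $(-\infty,T+1)$ is bounded on $\Cl(h,K)$. For large $r$, the response from rest is thus continuous on $[0,T]$ and gives a record.

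For any input, the static systems $y=0$ and $y=\varepsilon u_1/(1+\|\bar u\|_{L^2})$ are compatible with a common measurement. Their distance in $\err_\nu$ is a positive multiple of $\varepsilon$, which excludes $\beta>1$.

(c) Suppose that $\bar u$ admits $\beta$, with constants $c$ and $\nu$. Fix $j$ with $j\beta>\nu+1$. Take $\rho$ from Lemma~\ref{lem:count} and apply Lemma~\ref{lem:two}. For small $\mu$, the two records differ by at most $\varepsilon=c'\Omega^{-j}$, where $c'$ does not depend on $\Omega$. Hence $\err_\nu(g_1,g_2)\le2c\,\varepsilon^\beta$ for large $\Omega$.

On the other hand, the input $u=(\delta+\delta_h)*\rho(2h-\cdot)^\top$ is smooth and vanishes on $(-\infty,0]$. Its derivatives up to order $\nu$ are $O(\Omega^{\nu+1})$, and
\[
\bigl((g_1-g_2)*u\bigr)(2h)=\bigl(\rho_\mu*\rho(2h-\cdot)^\top\bigr)(2h)\longrightarrow\|\rho\|_{L^2}^2=1\qquad(\mu\to0).
\]
For small $\mu$, this gives $\err_\nu(g_1,g_2)\ge c''\Omega^{-\nu-1}$. The two bounds contradict each other as $\Omega\to\infty$.
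\end{proof}

\section{Conclusion and outlook}
\label{sec:conclusion}

For closed, causal and controllable LTI behaviors, a persistently exciting record and a length $h$ suffice to compute an image representation, also when the order is infinite. Separated splines give a prediction error linear in the noise level. Neither this rate nor the threshold $2(m+1)h$ for the record length can be improved in the setting of Theorem~\ref{thm:length}. For finite order, $\alpha(\bar u)$ determines the attainable worst-case accuracy of every input up to constants.

Our error bounds concern predictions rather than the matrix $M$, which is not unique. We have not optimized the constants or the order $\nu$, and the case $T=2(m+1)h$ is left open. The discretization of \eqref{eq:LS} and inputs chosen during the experiment are natural next topics.

\appendix

\section{Steering weak trajectories}
\label{app:cut}

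We prove Lemma~\ref{lem:cut}. For $j\ge1$, the pairs $(w,v)\in\B^2$ with $v=0$ on $(-\infty,-j)$ and $v=w$ on $(j,\infty)$ form a Fr\'echet space $X_j$. By controllability, the images of the projections $X_j\to\B$, $(w,v)\mapsto w$, cover $\B$. By Baire's theorem, one image is of second category. A continuous linear map between Fr\'echet spaces with such an image is onto and open \cite[Theorem~2.11]{Rudin1991}. A translation gives the first claim with $\theta=2j$.

Let $\theta$ be any number as in the first claim. The corresponding projection is onto and hence open. So there are $c$ and $\nu$ such that, whenever $w\in\B$ and $\|w\|_{C^\nu[-\nu,\nu]}<r$, some $v\in\B$ satisfies \eqref{eq:cut} and $\max_{[0,\theta+1]}|v|\le cr$.

First let $w$ be a weak trajectory of class $C^\nu$ near $[-\nu,\nu]$. Mollifying, passing to a subsequence and taking differences, we write $w=\sum_iw_i$ in the sense of distributions, with $w_i\in\B$ and $\sum_i\|w_i\|_{C^\nu[-\nu,\nu]}<\infty$. Choose corresponding $v_i$ with $\sum_i\max_{[0,\theta+1]}|v_i|<\infty$. The series $\sum_iv_i$ converges uniformly on $(-\infty,\theta+1)$, and it converges to $w$ on $(\theta,\infty)$. Its sum is a weak trajectory with \eqref{eq:cut}.

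For a general weak trajectory $w$, fix $\zeta\in C_c^\infty(\R)$ equal to $1$ near $0$, and put $\varphi(t)=\zeta(t)\max\{0,t\}^{j-1}/(j-1)!$. Then $\delta=\varphi^{(j)}+\psi$ with $\psi\in C_c^\infty(\R)$, so
\[
w=(\varphi*w)^{(j)}+\psi*w.
\]
Since $w$ has finite order on bounded sets, $\varphi*w$ is of class $C^\nu$ near $[-\nu,\nu]$ for large $j$. The previous step gives $v_1$ for $\varphi*w$ and $v_2$ for $\psi*w$. Then $v=v_1^{(j)}+v_2$ satisfies \eqref{eq:cut}.\qed

\section{Compactly supported generators}
\label{app:gen}

We prove Lemma~\ref{lem:gen}. Take $\theta$ from Lemma~\ref{lem:cut}. Let $\K$ be the space of square integrable weak trajectories supported in $[0,\theta+1]$. It is closed in $L^2$. The following expansion adapts the one of Hitt~\cite{Hitt1988}.

\begin{lemma}
\label{lem:hitt}
There are matrices $\Phi_+$ and $\Phi_-$ with finitely many columns, all in $\K$, such that every smooth $f\in\K$ can be written as $f=\Phi_+*\ell_+=\Phi_-*\ell_-$. Here $\ell_+$ and $\ell_-$ are smooth and supported in $[0,\infty)$ and $(-\infty,0]$, respectively.
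\end{lemma}

\begin{proof}
Let $\lambda=\pm1$ and $f\in\K$ with $\hat f(\lambda)=0$. The convolution of $f$ with $\mathrm e^{\lambda t}\mathbf 1_{(0,\infty)}$ again satisfies $y=g*u$, and for $t>\theta+1$ it equals $\mathrm e^{\lambda t}\hat f(\lambda)=0$. Thus $\hat f/(s-\lambda)$ is the transform of an element of $\K$.

Let the columns of $\Phi_+$ be an orthonormal basis of the orthogonal complement of $\K_+=\{f\in\K\mid\hat f(1)=0\}$ in $\K$. There are at most $m+p$ of them, and $\hat\Phi_+(1)$ is injective. Put $b(s)=(s-1)/(s+1)$. Starting from any $f_0=f\in\K$, define
\[
f_j=\Phi_+\gamma_j+r_j\quad\text{with }r_j\in\K_+,\qquad\hat f_{j+1}=\hat r_j/b.
\]
By the first paragraph, $f_{j+1}\in\K$. Since $|b|=1$ on the imaginary axis, $\|f_j\|^2=|\gamma_j|^2+\|f_{j+1}\|^2$. So $(\gamma_j)$ is square summable and $(f_j)$ is bounded. For $\operatorname{Re}s>0$ we have $|b(s)|<1$, hence $b(s)^j\hat f_j(s)\to0$ and
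\[
\hat f(s)=\hat\Phi_+(s)\sum_{j\ge0}\gamma_jb(s)^j.
\]
The functions $\sqrt2\,b^j/(s+1)$ are the transforms of the Laguerre functions, which are orthonormal in $L^2(0,\infty)$. The series is therefore the transform of $\ell_+=x+\dot x$ for some $x\in L^2(0,\infty)$. Thus $f=\Phi_+*\ell_+$, where $\ell_+\in H^{-1}(\R)$ is supported in $[0,\infty)$.

Such an $\ell_+$ is unique, because $\hat\Phi_+$ is injective near $s=1$. If $f$ is smooth, all its derivatives lie in $\K$. Comparing transforms near $s=1$ shows that $\ell_+^{(i)}$ is the element of $H^{-1}(\R)$ associated with $f^{(i)}$, for every $i$. Hence $\ell_+$ is smooth.

For $\Phi_-$, repeat the argument with the point $-1$, the function $1/b$ and the left half-plane. The functions $\sqrt2\,b^{-j}/(1-s)$ are the transforms of an orthonormal system in $L^2(-\infty,0)$, and $\ell_-=x-\dot x$.
\end{proof}

Now let $w\in\B$. For $j\in\mathbb Z$, choose $v_j\in\B$ that vanishes on $(-\infty,j)$ and equals $w$ on $(j+\theta,\infty)$. Then $w_j=v_j-v_{j+1}$ is supported in $[j,j+\theta+1]$, and $w=\sum_jw_j$. We apply Lemma~\ref{lem:hitt} to translates of the $w_j$. For $j\ge0$, write $w_j=\Phi_+*\ell_j$ with $\ell_j$ supported in $[j,\infty)$. For $j<0$, write $w_j=\Phi_-*\ell_j$ with $\ell_j$ supported in $(-\infty,j]$. Then
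\[
w=\Phi_+*\sum_{j\ge0}\ell_j+\Phi_-*\sum_{j<0}\ell_j.
\]
Both sums are locally finite and hence smooth. The columns of $\Phi_+$ and $\Phi_-$ are the required generators.\qed

\section{Kernels that nearly annihilate a short input}
\label{app:count}

We prove Lemma~\ref{lem:count}. By enlarging $T$, we may assume $T>2h$. Since $T-2h<2mh$, there are $a<2h$, $a'>T-2h$ and $\kappa>0$ with $ma>(1+\kappa)a'$. Choose $\varphi\in C_c^\infty(0,2h)$ equal to $1$ on an interval of length $a$. Choose $\psi\in C_c^\infty(\R)$ equal to $1$ on $[2h,T]$ and supported in an interval $J$ of length $a'$.

Consider the rows $\rho=\varphi P$, where the entries of $P$ are real trigonometric polynomials of period $a$ with frequencies of modulus at most $\Omega$. They form a space of dimension $ma\Omega/\pi+O(1)$. Put $x=\psi\cdot(\rho*\bar u)$. We require that the Fourier coefficients of $x$ on $J$ vanish at all frequencies of modulus at most $(1+\kappa)\Omega$. These are $(1+\kappa)a'\Omega/\pi+O(1)$ real linear conditions. For large $\Omega$, they have a solution with $\|\rho\|_{L^2}=1$.

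The norm of $P$ in $L^2$ over one period is then at most $1$, so the moduli of its coefficients sum to $O(\Omega)$. This gives the bounds on $\rho^{(j)}$. Let $\sigma(\omega)=1+\max\{0,|\omega|-\Omega\}$. The rapid decay of $\hat\varphi$ gives
\[
|\hat\rho(\ii\omega)|\le c_j\Omega\,\sigma(\omega)^{-j}\qquad\text{for all }j.
\]
The Fourier transform of $\bar u$ is bounded, $\hat\psi$ decays rapidly, and $\sigma(\omega)\le\sigma(\omega')(1+|\omega-\omega'|)$. Hence $\hat x$ obeys the same estimate with other constants. Only frequencies with $|\omega|>(1+\kappa)\Omega$ occur in the Fourier series of $x$, and there $\sigma(\omega)\ge\kappa|\omega|/(1+\kappa)$. By Parseval's identity, $\|x\|_{L^2}$ decays faster than every power of $\Omega$. Since $x=\rho*\bar u$ on $(2h,T)$, the lemma follows.\qed

\begin{thebibliography}{99}

\bibitem{Belkoura2005}
L.~Belkoura, \emph{Identifiability of systems described by convolution equations}, Automatica, 41 (2005), pp.~505--512.

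\bibitem{Coulson2023}
J.~Coulson, H.~J. van Waarde, J.~Lygeros, and F.~D\"orfler, \emph{A quantitative notion of persistency of excitation and the robust fundamental lemma}, IEEE Control Syst. Lett., 7 (2023), pp.~1243--1248.

\bibitem{Ehrenpreis1960}
L.~Ehrenpreis, \emph{Solution of some problems of division. IV. Invertible and elliptic operators}, Amer. J. Math., 82 (1960), pp.~522--588.

\bibitem{Engeln2026}
F.~A. Engeln, M.~Zag\'orowska, and J.-W. van Wingerden, \emph{Data-driven representation of continuous-time linear time-invariant behaviors via Hankel integral operators}, arXiv:2611.09530, 2026.

\bibitem{Forney1975}
G.~D. Forney, \emph{Minimal bases of rational vector spaces, with applications to multivariable linear systems}, SIAM J. Control, 13 (1975), pp.~493--520.

\bibitem{Gluesing1997}
H.~Gl\"using-L\"uer{\ss}en, \emph{A behavioral approach to delay-differential systems}, SIAM J. Control Optim., 35 (1997), pp.~480--499.

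\bibitem{Hitt1988}
D.~Hitt, \emph{Invariant subspaces of $H^2$ of an annulus}, Pacific J. Math., 134 (1988), pp.~101--120.

\bibitem{Hormander1983}
L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators II}, Springer, 1983.

\bibitem{Landau1967}
H.~J. Landau, \emph{Necessary density conditions for sampling and interpolation of certain entire functions}, Acta Math., 117 (1967), pp.~37--52.

\bibitem{Lopez2026}
D.~L\'opez-Montero, \emph{Data-driven control in infinite-dimensional spaces: Fundamental lemma and applications}, arXiv:2609.25431, 2026.

\bibitem{Martin2014}
P.~Martin, L.~Rosier, and P.~Rouchon, \emph{Null controllability of the heat equation using flatness}, Automatica, 50 (2014), pp.~3067--3076.

\bibitem{Othmane2026}
A.~Othmane, P.~Schmitz, K.~Worthmann, and K.~Fla{\ss}kamp, \emph{A data-based image representation for continuous-time LTI systems}, arXiv:2601.21606, 2026.

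\bibitem{Polderman1998}
J.~W. Polderman and J.~C. Willems, \emph{Introduction to Mathematical Systems Theory: A Behavioral Approach}, Springer, 1998.

\bibitem{Rapisarda2023}
P.~Rapisarda, M.~K. Camlibel, and H.~J. van Waarde, \emph{A persistency of excitation condition for continuous-time systems}, IEEE Control Syst. Lett., 7 (2023), pp.~589--594.

\bibitem{Reis2026}
T.~Reis, P.~Schmitz, and K.~Worthmann, \emph{From data pencils to image representations of continuous-time LTI systems}, arXiv:2611.27276, 2026.

\bibitem{Rocha1997}
P.~Rocha and J.~C. Willems, \emph{Behavioral controllability of delay-differential systems}, SIAM J. Control Optim., 35 (1997), pp.~254--264.

\bibitem{Rudin1991}
W.~Rudin, \emph{Functional Analysis}, 2nd ed., McGraw-Hill, 1991.

\bibitem{Schmitz2024}
P.~Schmitz, T.~Faulwasser, P.~Rapisarda, and K.~Worthmann, \emph{A continuous-time fundamental lemma and its application in data-driven optimal control}, Systems Control Lett., 194 (2024), 105950.

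\bibitem{Shakouri2025}
A.~Shakouri, H.~J. van Waarde, and M.~K. Camlibel, \emph{A new perspective on Willems' fundamental lemma: Universality of persistently exciting inputs}, arXiv:2503.12489, 2025.

\bibitem{Vettori2000}
P.~Vettori and S.~Zampieri, \emph{Controllability of systems described by convolutional or delay-differential equations}, SIAM J. Control Optim., 39 (2000), pp.~728--756.

\bibitem{Wakaiki2026}
M.~Wakaiki, \emph{Data-driven stabilization of continuous-time systems with noisy input-output data}, arXiv:2602.02992, 2026.

\bibitem{Willems2005}
J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~L.~M. De~Moor, \emph{A note on persistency of excitation}, Systems Control Lett., 54 (2005), pp.~325--329.

\bibitem{Yamamoto2008}
Y.~Yamamoto and J.~C. Willems, \emph{Behavioral controllability and coprimeness for a class of infinite-dimensional systems}, in Proc. 47th IEEE Conf. Decis. Control, 2008.

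\end{thebibliography}
\end{document}
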